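# Which Plans With Loops Survive Noise? A Classification for Corridors of Unbounded Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan with loops is valuable because one finite-state controller (FSC) serves instances of every size. Sound and complete synthesis under noise is known for a fixed instance and a fixed number of controller states. That leaves open whether the generality of such plans survives noise at all.

In this paper, we answer the question for read-only labelled corridors, where the agent must stop at one end or the other according to a property of the labels. Moves may fail silently, every label may produce every sensor reading, the two ends are recognized reliably, and the noise probabilities are known. We prove that a single FSC can solve a task on all corridors, with bounded error and in polynomial expected time, if and only if the task is first-order definable with the successor relation. Moreover, every task that an FSC solves without noise falls into one of four classes: under noise it takes at most linear time, quadratic time, or exponential time, or it is unsolvable. The class is decidable and does not depend on the noise level. In the first three classes we synthesize controllers with any goal likelihood below one.

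**Keywords:** generalized planning; finite-state controllers; noisy sensing and acting; first-order definability; probabilistic automata

## 1. Introduction

A finite-state controller (FSC) with a few states can solve infinitely many planning problems. In the Hall-A domain [2], two states take an agent from end A of a corridor to end B and back, however long the corridor is. Treszkai and Belle [1] brought the synthesis of such controllers to stochastic domains. Their algorithm, Pandor, is sound and complete for finding an FSC with at most $N$ states whose likelihood of goal termination, $\mathbf{LGT}$, meets a threshold on one finite instance. They close by letting the moves of Hall-A fail half of the time, and observe that one extra transition repairs the controller. Can a plan with loops always be repaired for noise?

Hall-A is forgiving because the agent need not inspect the cells it passes. Suppose instead that each cell is clean or dirty, and that the agent must stop at B if some cell is dirty and at A otherwise. With an unreliable sensor, the obvious repair is to read each cell several times. But a fixed number of readings leaves a fixed chance of error per cell, so a long clean corridor raises many false alarms. One might conclude that no FSC works for all lengths. We show that one does, with $\mathbf{LGT}\ge 0.99$ and $O(n^2)$ expected steps on $n$ cells. In contrast, no FSC of any size can tell, on all corridors, whether a key lies to the left of a door.

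A satisfactory account of this difference should meet three requirements:

- **D1.** A positive answer should give one controller, with one likelihood guarantee, for instances of all sizes.
- **D2.** A negative answer should exclude controllers with any number of states.
- **D3.** The answer should say how much running time the noise costs.

We meet all three for read-only corridors with known noise, reliably observed ends, and a sensor for which no reading rules out a label. The tasks solvable without noise are the regular languages, and they divide as follows (Theorem 3).

| Optimal expected time under noise | Example |
|---|---|
| $O(n)$ | the first and last labels agree |
| $\Theta(n^2)$ | some cell is dirty; no two dirty cells are adjacent |
| $2^{\Theta(n)}$ | the labels match $0^+c\,1^+0^+d\,1^+$ |
| unsolvable | a key precedes a door; the number of dirty cells is even |

The first two rows together are exactly the tasks expressible in first-order logic with successor. No other task, regular or not, is solvable in polynomial time (Theorem 4).

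Our controllers do not try to identify the labels of distant cells. They perform a random walk in which the noise cancels exactly, leaving a bias only where a chosen pattern occurs. They then compare how often the walk crosses the corridor in each direction.

## 2. Problem formalisation

**Definition 1.** A *noise model* consists of a finite set $\Sigma$ of labels, a finite set of at least two readings, a rational $p\in(0,1)$, and rational reading probabilities $K(o\mid a)>0$. Distinct labels have distinct distributions $K(\cdot\mid a)$.

**Definition 2.** The *corridor* $w=w_1\cdots w_n\in\Sigma^+$ has cells $0,\dots,n+1$. Cells $0$ and $n+1$ are the ends A and B, and are observed exactly. At every step spent in an inner cell $i$, the agent observes an independent reading drawn from $K(\cdot\mid w_i)$. The actions are $\leftarrow$, $\rightarrow$, `wait` and `stop`. A move succeeds with probability $p$, independently, and otherwise has no effect. Moves out of the corridor have no effect.

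A *task* is a set $L\subseteq\Sigma^+$. The agent starts at A. Its goal is B if $w\in L$, and A otherwise.

Storing the current reading in the environment state makes each corridor a planning problem in the sense of [1].

**Definition 3.** An *FSC* has finitely many states, and maps its state and observation to an action and a next state. A *randomized FSC* maps them to a distribution over such pairs. On a given corridor, $\mathbf{LTER}$ is the probability of stopping and $\mathbf{LGT}$ is the probability of stopping at the goal. A controller is *reliable* for $L$ if, for some $\delta>0$, it has $\mathbf{LGT}\ge\frac12+\delta$ on every corridor. Its *running time* $T(n)$ is the largest expected number of steps on a corridor with at most $n$ inner cells.

**Problem 1.** Given a noise model, a regular task and a rational $\varepsilon\in(0,\frac12)$, find an FSC with $\mathbf{LTER}=1$ and $\mathbf{LGT}\ge1-\varepsilon$ on every corridor, or report that none exists.

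Our lower bounds hold for randomized FSCs, and our constructions give deterministic ones.

**Notation.** In estimates, $c$ and $C$ are positive constants independent of the corridor length. We write $[\varphi]$ for the indicator of $\varphi$.

We use the following form of the Markov chain tree theorem [3, Ch. 6].

**Lemma 1.** *Consider a finite Markov chain in which every node can reach a sink. Select one outgoing transition at each non-sink node, and weight the selection by the product of its probabilities. The probability of absorption at sink $s$ from node $i$ is the weight of the acyclic selections that lead from $i$ to $s$, divided by the weight of all acyclic selections.*

*Consequently, changing the transition probabilities at $N$ nodes by factors in $[\lambda^{-1},\lambda]$ changes each absorption probability by a factor in $[\lambda^{-2N},\lambda^{2N}]$.*

When applying the lemma, we treat nodes that cannot reach a sink as additional sinks.

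## 3. Classical controllers and their tasks

Without noise, an FSC is a two-way finite automaton. It solves a regular task, and a one-way automaton for that task can be computed from it [4].

For a regular task $L$, write $x\equiv y$ if $uxv\in L\Leftrightarrow uyv\in L$ for all words $u,v$. This congruence has finitely many classes. A nonempty word $e$ is *idempotent* if $ee\equiv e$, and every nonempty word has an idempotent power. Consider the following identities, required for all idempotent $e,f,g$ and all words $s,t,x,y,z$:

- **I1.** $x^{j+1}\equiv x^j$ for all $j\ge j_0$, where $j_0\ge1$ depends only on $L$.
- **I2.** $exe\equiv e$.
- **I3.** $e\,x\,f\,y\,e\,z\,f\equiv e\,z\,f\,y\,e\,x\,f$.
- **I4.** $g\,s\,(e\,x\,f\,y\,e\,z\,f)\,t\,g\equiv g\,s\,(e\,z\,f\,y\,e\,x\,f)\,t\,g$.

Each can be checked in the finite monoid $\Sigma^*/{\equiv}$.

A task is *locally threshold testable* if, for some $k\ge2$ and some threshold, membership is determined by the prefix and suffix of length $k$ and by the number of occurrences of each factor of length $k$, counted up to the threshold. For shorter words, the prefix is the whole word. We use three known results.

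- **K1.** A regular task satisfies I2 if and only if membership is determined by a prefix and a suffix of bounded length [5].
- **K2.** A task is regular and satisfies I1 and I3 if and only if it is locally threshold testable [6, 7]. Equivalently, it is first-order definable using label predicates, equality and successor [8].
- **K3.** A two-way probabilistic finite automaton with rational probabilities, bounded error and polynomial expected time recognizes a regular language [9].

Thus I2 implies I1 and I3, and I3 implies I4.

The last implication is strict. The task $L=0^+c\,1^+0^+d\,1^+$ satisfies I1. It violates I3 with $e=0$, $f=1$, $x=c$, $z=d$ and $y$ empty. For I4, the two sides are congruent if neither is a factor of a word in $L$, so suppose one is. Then each of $e,f,g$ is a power of a digit. That side begins and ends with the same digit, so it meets at most three of the four blocks of digits. Hence $e$ and $f$ are powers of the same digit, and at most one of $x,y,z$ contains another label. The swap therefore changes only the lengths of nonempty blocks.

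## 4. Limits of loops in a noisy corridor

Throughout this section, fix a regular task and a reliable randomized FSC for it.

### 4.1. Absorbing failed moves

Every reading is possible at every label, so the set of possible transitions does not depend on the labels. A run has failed if it stops in an inner cell, or enters a state in which it can only wait there forever. We redirect such runs to walk to B and stop. This preserves reliability and adds at most $O(n)$ to $T(n)$.

Let $Q$ be the set of controller states paired with the direction $d(q)=\pm1$ of the last attempted move. Let $V_a(q,q')$ be the probability that, from state $q$ at label $a$, the next attempted move leaves the controller in state $q'$. The state in which the agent actually leaves the cell is governed by

$$P_a=\sum_{j\ge1}p(1-p)^{j-1}V_a^j=p\,\bigl(I-(1-p)V_a\bigr)^{-1}V_a. \tag{1}$$

Write $q\to q'$ if $P_a(q,q')>0$. This relation is independent of $a$, and by (1) it is *transitive*. In particular, every state on a cycle satisfies $q\to q$. Every state can reach such a state and then travel straight, so the agent leaves any segment of inner cells almost surely.

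For a segment $W$, let $\kappa_W(q,q')$ be the probability that an agent entering it in state $q$ leaves it in state $q'$. The directions $d(q)$ and $d(q')$ determine the sides of entry and exit.

In a corridor $uWv$ with $u,v$ fixed, replacing the cells of $W$ by $\kappa_W$ gives a Markov chain of fixed size, the *outer chain*. Let $\beta$ denote the probability of stopping at B. Reliability gives $\beta\ge\frac12+\delta$ on $L$ and $\beta\le\frac12-\delta$ outside $L$.

### 4.2. Counting acyclic selections

By a *component* of a directed graph we mean a strongly connected component that contains a cycle.

**Lemma 2.** *There are nonnegative square matrices $M_a$ and nonnegative vectors $\alpha,\omega,\omega_{qq'}$ such that*

$$\kappa_W(q,q')=\frac{\alpha M_W\omega_{qq'}}{\alpha M_W\omega},\qquad M_W=M_{W_1}\cdots M_{W_{|W|}}.$$

*All the $M_a$ have the same support graph, and its components are aperiodic.*

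*Proof.* Apply Lemma 1 to the nodes $(q,i)$, where $i$ is a cell of $W$. A selection gives each cell a function $D_i:Q\to Q$ with $q\to D_i(q)$, of weight $\prod_qP_{W_i}(q,D_i(q))$.

An acyclic sequence of such functions has a *table* $Q\to Q$, which maps the entry state to the exit state. The tables of two acyclic sequences determine whether their concatenation is acyclic, and if so determine its table. Let $M_a(\tau,\tau')$ be the total weight, at label $a$, of the functions that extend table $\tau$ acyclically to $\tau'$. Let $\alpha$ indicate the identity table, let $\omega$ be all ones, and let $\omega_{qq'}(\tau)=[\tau(q)=q']$. This gives the formula and the common support.

For aperiodicity, suppose that a sequence $\mathbf D$ of $\ell\ge1$ functions leads from $\tau$ back to $\tau$. Let $D_0$ be an allowed function that fixes every state lying on a cycle of $\to$, and let $j>|Q|$. We claim that $\mathbf D^jD_0\mathbf D^j$ is acyclic and has the same table as $\mathbf D^{2j}$.

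A cycle uses only states fixed by $D_0$. These pass straight through the new cell, so the cycle would already occur in $\mathbf D^{2j}$.

Now consider a path that enters from the left and reaches the new cell. It first enters two of the first $j$ copies of $\mathbf D$ in the same state. In $\mathbf D^{2j}$ it then repeats the intervening stretch, translated to the right, until it exits. All its states from then on lie on cycles of $\to$, so the new cell does not affect its exit state. Entry from the right is symmetric.

Hence $\tau$ lies on closed walks of the coprime lengths $\ell$ and $2j\ell+1$. ∎

### 4.3. Tasks that no controller solves

We recall a standard fact [10]. Let $M$ be a nonnegative matrix with aperiodic components. Each entry of $M^n$ is either eventually zero or asymptotic to

$$c\,n^{h-1}\rho^n. \tag{2}$$

Here $\rho$ is the largest Perron root of a component on a path between the two indices, and $h$ is the largest number of components with root $\rho$ on one such path.

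This applies to $M_x$ for every nonempty word $x$. By aperiodicity, $M_x$ has the same components as the common support graph, and is primitive on each of them.

**Theorem 1.** *If a regular task has a reliable randomized FSC, then it satisfies I1 and I4.*

*Proof.* **I1.** Fix $u,v$ and a nonempty $x$. By Lemma 2 and (2), every entry of $\kappa_{x^n}$ is eventually zero or asymptotic to some $c\,n^j\rho^n$, with $j\in\mathbb Z$. Sums, products and quotients of positive sequences preserve this form. By Lemma 1 for the outer chain, $\beta(ux^nv)$ is eventually zero or has this form too. Being bounded, it converges. Membership of $ux^nv$ in $L$ is therefore eventually constant. Since $\equiv$ has finitely many classes, I1 follows.

**I4.** Put

$$m=s\,e^kxf^ky\,e^kzf^k\,t,\qquad m'=s\,e^kzf^ky\,e^kxf^k\,t.$$

First restrict all matrices to one component. As $k\to\infty$, the normalized powers of $M_e$ and $M_f$ tend to positive rank-one matrices $r_e\ell_e$ and $r_f\ell_f$. So $M_m$, normalized, tends to the positive matrix

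$$(M_sr_e)\,(\ell_eM_xr_f)\,(\ell_fM_yr_e)\,(\ell_eM_zr_f)\,(\ell_fM_t).$$

The three middle factors are scalars, so this limit is symmetric in $x$ and $z$. Given $\eta>0$, fix $k$ so that $M_m(i,j)$ and $M_{m'}(i,j)$ are positive and within a factor $1+\eta$ whenever $i,j$ lie in the same component.

Let $\omega'$ be any of the final vectors in Lemma 2, and expand

$$\alpha M_{g^nmg^n}\omega'=\sum_{i,j}(\alpha M_g^n)_i\,M_m(i,j)\,(M_g^n\omega')_j.$$

Only indices on paths from $\alpha$ to $\omega'$ contribute. If these paths meet no component, the sum vanishes for large $n$, and so does the sum for $m'$. Otherwise let $\rho$ be the largest Perron root of $M_g$ on the components they meet. Call the components attaining it *dominant*, and let $h$ be the largest number of dominant components on one such path.

Let $a_i$ be the largest number of dominant components on a path from $\alpha$ to $i$. Define $b_j$ likewise for paths from $j$ to $\omega'$. By (2), the $(i,j)$ term is $O(n^{a_i+b_j-2}\rho^{2n})$. If $M_m(i,j)>0$, then $a_i+b_j\le h$ unless $i$ and $j$ lie in the same dominant component.

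On the other hand, take $i,j$ in one dominant component of a path attaining $h$. Then $a_i+b_j=h+1$, and the term has exact order $n^{h-1}\rho^{2n}$. Here aperiodicity lets us pad the connecting paths to lengths divisible by $|g|$.

So terms with $i,j$ in a common component make up a fraction $1-o(1)$ of the sum, and the same holds for $m'$. For large $n$, the kernels of $g^nmg^n$ and $g^nm'g^n$ thus agree entrywise within a factor $1+O(\eta)$. By Lemma 1, the values of $\beta$ on $ug^nmg^nv$ and $ug^nm'g^nv$ differ by less than $2\delta$ when $\eta$ is small. These corridors are therefore both in $L$ or both outside it. As $e,f,g$ are idempotent and $u,v$ were arbitrary, I4 follows. ∎

### 4.4. Tasks that no controller solves quickly

Call a closed communicating class of $\to$ simply a *class*. By transitivity, every $P_a$ is strictly positive on each class. Also, an agent outside all classes enters one with probability at least $c$ at each transition.

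For a class and a nonempty word $e$, the state and the position modulo $|e|$ form an irreducible Markov chain on the periodic line $\cdots eee\cdots$. Its stationary mean displacement is the *drift* $\nu_e$.

**Lemma 3.** *Fix a class, and follow the agent in a block $e^\ell$ until it leaves the block.*

1. *If $\nu_e\ne0$, a crossing along the drift has probability at least $c$. Getting $D$ cells against the drift has probability at most $C2^{-cD}$.*
2. *If $\nu_e=0$, a crossing has probability $\Theta(1/\ell)$. From distance $D$ from one end, leaving through the other has probability $O(D/\ell)$. Leaving at distance at least $D$ from the start has probability $O(\mathbb E[\text{duration}]/D^2)$.*
3. *As $\ell\to\infty$, the probability of crossing in a given direction from entry state $q$ to exit state $q'$ is $(1+o(1))\,t_\ell\,a(q)\,b_\ell(q')$. Here $t_\ell$ is a scalar, $a$ is positive and independent of $\ell$, and $b_\ell$ is a distribution.*

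*Proof.* Let $X_j$ be the position after $j$ transitions. By the Poisson equation for the finite chain, $X_j-\nu_ej$ plus a bounded correction is a martingale with bounded increments. The agent can also begin with any fixed number of straight steps, with positive probability. Part 1 follows from Azuma's inequality. Part 2 follows from optional stopping, applied to the martingale and to its square.

For part 3, number the cells from the entry side. Let $G_i(q,q')$ be the probability that an agent entering cell $i$ in forward state $q$ first enters cell $i+1$ in state $q'$, without leaving on the entry side. These matrices do not depend on $\ell$ and have entries in $[c,1]$. The crossing matrix is $G_1\cdots G_{\ell|e|}$. By Birkhoff's contraction theorem [11, Ch. 3], all its columns converge in direction to one positive vector $a$. ∎

**Theorem 2.** *Consider a reliable randomized FSC for a regular task. (a) If I2 fails, then $T(n)=\Omega(n^2)$. (b) If I3 fails, then $T(n)=2^{\Omega(n)}$.*

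*Proof.* We compare the corridors $u\,e^nmf^n\,v$ and $u\,e^nm'f^n\,v$, with the following *middles*:

- In (a), $f=e$, $m=ex$ and $m'=e$.
- In (b), $m=xf^kye^kz$ and $m'=zf^kye^kx$, where $k=\lfloor\sqrt{\log n}\rfloor$.

Choose the words so that exactly one of the two corridors is in $L$. In (b) we may take $x,y,z$ nonempty, by replacing them with $ex,fy,ez$.

If the claimed bound fails, then along some sequence $n\to\infty$ the expected time $T$ on both corridors is $o(n^2)$ in (a), or $2^{o(n)}$ in (b). We show that their values of $\beta$ then differ by $o(1)$, contradicting reliability.

**Removing slow runs.** Call a class *slow* if $\nu_e=0$ in (a), or if $\nu_e>0>\nu_f$ in (b). Send a run to a new sink $\bot$ as soon as it stands in the middle in a slow class. We claim that this has probability $o(1)$.

In (b), such a run would need $2^{\Omega(n)}$ expected steps to escape, by Lemma 3(1), and the claim follows.

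In (a), consider one entry into the segment $e^nmf^n$. Except with probability $2^{-cn}$, the agent joins a class within $n/2$ transitions. If that class is slow, Lemma 3(2) bounds the probability of reaching the middle by $O(\mathbb E[\text{duration}]/n^2)$. Summing over entries gives $O(T/n^2)=o(1)$.

Let $\kappa,\kappa'$ be the kernels of the two segments after this change. We will show that, entrywise,

$$|\kappa-\kappa'|\le o(1)\,\kappa+O(2^{-cn}). \tag{3}$$

This suffices. Move each entry of $\kappa'$ by $O(2^{-cn})$ so that it lies within a factor $1+o(1)$ of $\kappa$, and renormalize the rows. By coupling, this changes $\beta$ by $O(2^{-cn}T)=o(1)$. By Lemma 1, passing from the resulting kernel to $\kappa$ changes $\beta$ by $o(1)$ as well.

**Comparing the kernels.** By symmetry, consider entry from the left in state $q$. Until the agent first touches the middle, the two processes coincide. Touching it outside all classes, or in a class with $\nu_e<0$, has probability $O(2^{-cn})$. Touching it in a slow class leads to $\bot$ in both processes.

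There remain the classes that are not slow and have $\nu_e\ge0$. If $\nu_e=0$, touching the middle has probability $o(1)$ by Lemma 3(2), because the agent joins a class within $\sqrt n$ transitions with probability $1-o(1)$.

Given the state at first touch, let $\sigma$ be the probability of leaving the segment on the right. By Lemma 3(3), the agent does so in state $q'$ with probability $(1+o(1))\,\sigma\,b_n(q')$, where $b_n$ does not depend on the middle.

If the class moves only right, then $\sigma=1$. Otherwise, from anywhere in the middle, the agent walks straight into either outer block with probability at least $c^{|m|+|m'|}=n^{-o(1)}$. The odds of leaving left rather than right are thus within a factor $n^{o(1)}$ of the ratio of the two outward crossing probabilities. There are three cases.

1. If $\nu_e,\nu_f\ge0$ and they are not both zero, that ratio is $O(1/n)$. So $\sigma=1-o(1)$ for both middles.
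2. If $\nu_e=0>\nu_f$, then $\sigma=O(2^{-cn})$ for both middles.
3. If $\nu_e=\nu_f=0$, which arises only in (b), we show below that the two values of $\sigma$ have ratio $1+o(1)$.

This gives (3) for exits on the right.

For exits on the left, the runs that touch the middle contribute $o(1)$ in every case. If they contribute anything to exit state $q'$, then $q\to q'$ by transitivity. An immediate exit in $q'$ then has probability at least $c$, so the contribution is $o(1)$ in relative terms too.

**The driftless case.** The segment consists of four blocks, with $n,k,k,n$ periods, separated by three junction words. Observe the state each time the agent leaves a given junction, until it crosses an adjacent block.

As the blocks grow, their reflection probabilities increase and their crossing probabilities tend to zero. The transition matrix of the observed states therefore converges to a positive stochastic matrix. Its stationary law depends only on the junction word and the two adjacent periods, and the normalized expected visit counts converge to this law.

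By Lemma 3(3), whatever the arrival state, the odds of crossing the left block before the right block at junction $i$ are

$$(1+o(1))\,\Lambda_i\,\frac{t^{\leftarrow}(\text{left block})}{t^{\rightarrow}(\text{right block})}.$$

Here $\Lambda_i>0$ depends only on the junction word and the adjacent periods.

By Lemma 1, up to a factor $1+o(1)$ we may compute $\sigma$ in the birth–death chain with these odds. Let $\gamma_i$ be the product of the first $i$ odds. Then

$$\sigma=\frac{1+o(1)}{1+\gamma_1+\gamma_2+\gamma_3}.$$

Lemma 3(2) gives $\gamma_1,\gamma_2=\Theta(k/n)$ and $\gamma_3=\Theta(1)$. Finally, $\gamma_3$ depends on the junctions only through $\Lambda_1\Lambda_2\Lambda_3$, and swapping $x$ with $z$ exchanges $\Lambda_1$ and $\Lambda_3$. This completes case 3 and proves (3). ∎

## 5. Algorithm for planning on all corridors

We now show that there are no further obstacles.

### 5.1. Cancelling the noise

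A *machine* is a finite set $Q$ with directions $d(q)=\pm1$ and rational stochastic matrices $P_a$. In state $q$ at cell $i$, it draws $q'$ from $P_{w_i}(q,\cdot)$ and moves to $i+d(q')$. It suffers no noise, and halts at either end. Let $U$ be the matrix with all entries $1/|Q|$.

**Lemma 4.** *If every $P_a$ is sufficiently close to $U$, an FSC can simulate the machine exactly, with $O(1)$ expected steps per transition.*

*Proof.* In an inner cell, the agent obtains fair coins from pairs of readings by von Neumann's procedure. It can then sample any fixed rational distribution by rejection.

For labels $a\ne b$, choose a reading $o_{ab}$ whose probability differs under the two. Using a fresh reading $O_b$ for each $b\ne a$, set

$$\xi_a=\prod_{b\ne a}\frac{[O_b=o_{ab}]-K(o_{ab}\mid b)}{K(o_{ab}\mid a)-K(o_{ab}\mid b)}.$$

This takes finitely many rational values. Its mean is $1$ if the label is $a$, and $0$ otherwise.

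Put $V_a=(pI+(1-p)P_a)^{-1}P_a$. Its rows sum to one, and it tends to $U$ as $P_a$ does. In state $q$, the agent draws all the $\xi_a$ and samples $q'$ from row $q$ of

$$U+\sum_a\xi_a(V_a-U).$$

This matrix is stochastic when the $P_a$ are close enough to $U$, a condition that can be checked. The agent adopts $q'$ and attempts the move $d(q')$. Its attempts at label $a$ then follow $V_a$, and substitution in (1) shows that its successful moves follow $P_a$. ∎

### 5.2. Biasing a walk by patterns

A machine close to $U$ forgets almost everything at each step. It can nevertheless respond exactly to a pattern spread over several cells.

**Lemma 5.** *Let $k\ge2$, and let $\theta:\Sigma^k\to\mathbb Q$ have sufficiently small absolute values. Put $\theta_i=\theta(w_i\cdots w_{i+k-1})$, or $\theta_i=0$ if $i+k-1>n$. Consider the walk that steps right from cell $i$ with probability $(1+\theta_i)/2$, and left otherwise. Some machine satisfying Lemma 4, started in a uniform state at any inner cell, has the same exit probabilities and expected duration as this walk.*

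*Proof.* A state is a direction together with a memory $(u,j,\pm)$, where $u\in\Sigma^k$ and $1\le j\le2k-2$. Let $d_j=+1$ for $j<k$, and $d_j=-1$ otherwise. Define signed measures on states, each of total mass zero:

- For $j\le2k-2$, $\Delta_{u,j}$ puts mass $\pm1$ on memory $(u,j,\pm)$ with direction $d_j$.
- $\Delta_{u,2k-1}$ is the uniform law on right-moving states minus the uniform law on left-moving states.

Let $\chi_{u,j}(a)=[a=u_{j+1}]$ for $j<k$, and $\chi_{u,j}(a)=1$ otherwise. For a small rational $\eta>0$, the row of $P_a$ for memory $(u,j,\pm)$ is

$$\text{uniform}\;+\;\eta\sum_{v\in\Sigma^k:\,v_1=a}\frac{\theta(v)}{(2\eta)^{2k-1}}\,\Delta_{v,1}\;\pm\;\eta\,\chi_{u,j}(a)\,\Delta_{u,j+1}.$$

Lemma 4 applies once $\eta$ is small and $|\theta|\le(2\eta)^{2k-1}$.

Let $H(i,\cdot)$ be the probability of halting at B from cell $i$, as a function of the memory. Let $h(i)$ be its average over memories, and put

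$$D_{u,j}(i)=H(i,(u,j,+))-H(i,(u,j,-)).$$

These differences vanish at both ends. Averaging and subtracting the one-step equations gives, at inner cells,

$$
\begin{aligned}
h(i)&=\frac{h(i+1)+h(i-1)}2+\eta\sum_{v:\,v_1=w_i}\frac{\theta(v)}{(2\eta)^{2k-1}}\,D_{v,1}(i+1),\\
D_{u,j}(i)&=2\eta\,\chi_{u,j}(w_i)\,D_{u,j+1}(i+d_{j+1})\qquad(j<2k-2),\\
D_{u,2k-2}(i)&=2\eta\,\bigl(h(i+1)-h(i-1)\bigr).
\end{aligned}
$$

Unfolding $D_{v,1}(i+1)$ checks $v_2,\dots,v_k$ against cells $i+1,\dots,i+k-1$, and then returns to cell $i$. The result is $(2\eta)^{2k-2}(h(i+1)-h(i-1))$ if all checks succeed, and zero otherwise. Hence

$$h(i)=\frac{1+\theta_i}2\,h(i+1)+\frac{1-\theta_i}2\,h(i-1),$$

which is the equation of the stated walk.

For expected durations, every one-step equation gains the term $1$. It cancels in the differences and remains in the average, so the same argument applies. ∎

We describe such a walk by its *ratios* $r(u)=(1-\theta(u))/(1+\theta(u))$. For each $k$ there is a computable rational $\rho<1$ such that all rational ratios in $[\rho,1/\rho]$ are available. Put

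$$\gamma_j=\prod_{i=1}^{j}\frac{1-\theta_i}{1+\theta_i},\qquad Z=\sum_{j=0}^n\gamma_j.$$

A *forward trial* runs the walk from cell $1$ and succeeds if it ends at B. A *backward trial* runs it from cell $n$ and succeeds if it ends at A. The agent can find either starting cell exactly, because it observes the ends.

By the birth–death formulas, the two success probabilities are $1/Z$ and $\gamma_n/Z$. The expected number of visits to $j$ from $i$ is

$$\frac{2}{(1+\theta_j)\gamma_jZ}\Bigl(\sum_{l<\min(i,j)}\gamma_l\Bigr)\Bigl(\sum_{l\ge\max(i,j)}\gamma_l\Bigr). \tag{4}$$

A *race* between two trials repeatedly picks one by a fair coin and runs it, until one succeeds. If their success probabilities are $s_1$ and $s_2$, the first wins with probability $s_1/(s_1+s_2)$. A constant number of races estimates this quantity to any fixed accuracy and confidence. Every race takes $2^{O(n)}$ expected steps, by (4).

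### 5.3. Counting patterns

**Lemma 6.** *Fix $k\ge2$, a threshold $t$ and a positive error probability. Up to that error, an FSC can determine the prefix and suffix of length $k$ in $O(n)$ expected steps. It can determine the counts of all factors of length $k$, up to $t$, in $O(n^2)$ expected steps.*

*Proof.* From A, attempt $j$ right moves and then draw $\xi_a$, using the value $0$ at either end. The mean is

$$\sum_{i=1}^j\binom ji p^i(1-p)^{j-i}\,[i\le n\text{ and }w_i=a].$$

For $j=1,\dots,k$ this is an invertible triangular system in the indicators. A constant number of samples therefore determines the prefix, including its length if $n<k$. The suffix is symmetric.

To count a factor $u$, give it ratio $\rho$ and give every other factor ratio $1$. If $u$ occurs $j$ times, then $\gamma_n=\rho^j$. The forward trial thus wins a race against the backward trial with probability

$$\frac1{1+\rho^j},$$

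whatever the length of the corridor. A constant number of races determines $\min(j,t)$.

Here $\gamma$ is nonincreasing, so $Z\le n+1$. Expression (4) is at most $2n/Z$ for a forward trial and at most $2$ for a backward trial. Including the walk to its starting cell, a trial costs $O(n+n^2/Z)=O(n^2/Z)$ expected steps. A race uses at most $2Z$ trials in expectation, so it costs $O(n^2)$. ∎

### 5.4. Locating rare patterns

In this subsection, $L$ is regular and satisfies I1 and I4. Counts may no longer determine membership. We identify the missing information and show how to measure it.

Let $\mu$ be the number of classes of $\equiv$, and let $k=2\mu+1$. A word of length at least $k-1$ is a walk in the de Bruijn graph, whose vertices are $\Sigma^{k-1}$ and whose edges are $\Sigma^k$. For walks with the same endpoints, write $X\equiv X'$ if they spell congruent words. This relation respects concatenation of walks. By I1, $Y^{j_0+1}\equiv Y^{j_0}$ for every closed walk $Y$.

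**Lemma 7.** *Let $X,X'$ have the same endpoints and the same edge counts. If the walk $sXt$ is closed, then $sXt\equiv sX't$.*

*Proof.* First suppose that $X=xyz$ and $X'=zyx$, where $x$ and $z$ have the same endpoints.

Call a point between letters *marked* if the $\mu$ letters before it form a word $u$ with $ue\equiv u$ for some idempotent $e$. Fix one such $e$ for each $u$. The second half of any vertex has two congruent prefixes, and the point after the shorter one is marked. Define the *anchor* of a vertex as its last marked point among offsets $\mu,\dots,2\mu$. Along a walk, anchors never move left.

The anchors at the six boundaries of $s,x,y,z,t$ cut the spelled word into pieces, each depending only on its own subwalk. Insert the associated idempotents at these anchors, from right to left. This preserves the congruence class, and the idempotents appear in the pattern $g,e,f,e,f,g$. Doing the same for $szyxt$ and applying I4 proves this case.

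In general, induct on the length of $X$. A common first edge can be moved into $s$. Otherwise let $b$ be the first edge of $X'$, and write $X=X_1X_2$ with $X_2$ beginning with $b$. Then $X_1$ is closed and nonempty.

After $b$, the walk $X_2$ must visit a vertex of $X_1$. If it did not, no edge of $X$ would lead from outside the vertices of $X_1$ back into them, and $X'$ could never use the edges of $X_1$. Split $X_1=xy$ and $X_2=zX_3$ at such a vertex. The first case replaces $X$ by $zyxX_3$, which begins with $b$. ∎

In particular, a closed subwalk can be moved to any other visit of its base vertex without changing the congruence class.

Let $E=|\Sigma|^k$, $\tau_0=0$ and $\tau_{i+1}=(\mu+1)(E\tau_i+1)$. The *profile* of $w$ consists of its prefix and suffix of length $k$ and its edge counts up to $\tau_{E+1}$.

By the pigeonhole principle, there is a least $i\le E$ such that no edge count lies strictly between $\tau_i$ and $\tau_{i+1}$. Call an edge *rare* if its count is at most $\tau_i$, and *frequent* otherwise. Write

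$$w=F_0\,r_1\,F_1\cdots r_R\,F_R,$$

where the $r_j$ are rare edges and the *stretches* $F_j$ consist of frequent edges. A stretch may be a single vertex.

Since $R\le E\tau_i$, each frequent edge $b$ occurs at least $\mu+1$ times in one stretch. Two of these occurrences follow congruent prefixes. The closed walk $Y_b$ between them contains $b$, uses only frequent edges, and can be repeated in place without changing the congruence class.

The frequent edges therefore split the vertices into strongly connected *zones*, with no frequent edge between different zones. A vertex without frequent edges is a zone by itself. Each stretch lies in one zone.

**Lemma 8.** *By inserting closed walks of frequent edges, we can turn $w$ into a congruent walk with the following property. Any further closed walks of frequent edges can be inserted at the beginnings and ends of its stretches without changing the congruence class.*

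*Proof.* Repeat each $Y_b$ many times in place. A power $Y_b^j$ with $j\ge2$ contains every rotation of $Y_b$, and removing that rotation leaves $Y_b^{j-1}$. By Lemma 7, spare copies of $Y_b$ can thus be moved to a visit of any of its vertices.

The walks $Y_b$ cover the edges of each zone, and zones are connected. So for each zone with edges we can assemble, at the beginning of one stretch, a closed walk $D$ that uses every edge of the zone more than $j_0$ times.

Let $Y$ be a simple cycle of the zone. By Euler's theorem, $D$ has a rearrangement containing $Y^{j_0}$. By Lemma 7 and I1, $D$ is congruent to any closed walk with the same base whose edge counts are those of $D$ plus those of $Y$. Iterating extends this to every closed walk $Y$ of the zone. We can therefore insert $Y$ inside $D$ and then move it to the desired place, which restores $D$. ∎

The *cuts* of $w$ are the multisets $C_j=\{r_1,\dots,r_j\}$ for $0\le j\le R$. Call $J\subseteq\{1,\dots,R\}$ *sufficient* if the following holds for all consecutive elements $i<j$ of $J\cup\{0,R+1\}$: some zone contains both one of $F_0,\dots,F_i$ and one of $F_{j-1},\dots,F_R$. This is automatic when $j=i+1$.

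**Lemma 9.** *Let $J$ be sufficient for $w$. If $w'$ has the same profile, and the same cuts $C_{j-1}$ and $C_j$ for every $j\in J$, then $w'\equiv w$.*

*Proof.* Apply Lemma 8 to both walks. They share the edges $r_j$ for $j\in J$. These edges divide them into corresponding segments $S$ and $S'$ with the same endpoints and the same multiset of rare edges. Such segments visit the same zones.

On each of these zones, the difference between the edge counts of $S$ and $S'$ is an integer circulation. Write it as a difference of two strictly positive circulations. By Euler's theorem these are realized by closed walks, which we insert so that $S$ and $S'$ acquire equal edge counts. Each segment now visits every vertex of every zone it meets.

Next, immediately before and after each segment, insert a closed walk covering the zone at that point, using the same walks in $w$ and $w'$. By Lemma 8, none of these insertions changes a congruence class.

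By sufficiency, each segment $S$ now has a vertex that is visited both at or before its start and at or after its end. So $S$ lies inside a closed subwalk, and Lemma 7 replaces it by $S'$. The replacement preserves the set of vertices visited by the segment, so we can replace all segments in turn. ∎

**Lemma 10.** *Given the profile, an FSC can find, with arbitrarily small fixed error probability and in $2^{O(n)}$ expected steps, a collection of cuts of $w$ that contains $C_{j-1}$ and $C_j$ for all $j$ in a sufficient set.*

*Proof.* For each set $\mathcal Z$ of zones, use Lemma 5 with these ratios:

- $1/\rho$ on frequent edges in the zones of $\mathcal Z$;
- $\rho$ on all other frequent edges;
- $1$ on rare edges.

Choose $j\in\{0,\dots,n\}$ with probability $\gamma_j/Z$. Let $\pi_{\mathcal Z}$ be the law of the multiset of rare edges beginning at positions at most $j$. This law is supported on the cuts of $w$.

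Along each stretch, $\gamma$ is geometric. Hence

$$Z\le M\max_j\gamma_j,\qquad M=\frac{R+1}{1-\rho}+k.$$

If $\gamma$ attains its maximum at the rare edge $r_h$, then $\pi_{\mathcal Z}$ gives mass at least $1/M$ to each of $C_{h-1}$ and $C_h$.

To measure this law, change the ratio of each rare edge $b$ to a rational $x_b\in[\rho,1]$, and call the resulting sum $Z(x)$. Then

$$\frac{Z(x)}Z=\sum_{\mathcal M}\pi_{\mathcal Z}(\mathcal M)\prod_{b\in\mathcal M}x_b,$$

where $\mathcal M$ ranges over multisets of at most $R$ rare edges. The left side lies in $[\rho^R,1]$, and races between the two forward trials estimate it. The right side is a polynomial of bounded degree. Interpolation on a fixed grid thus gives every coefficient within $1/(3M)$, using a constant number of races.

Report every multiset whose estimate is at least $1/(2M)$ for some $\mathcal Z$. When the estimates are accurate, only cuts are reported, and every cut of mass at least $1/M$ is reported. Let $J$ consist of those $h$ for which both $C_{h-1}$ and $C_h$ are reported.

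Suppose that sufficiency fails for consecutive $i<j$. Then $j>i+1$. Let $\mathcal Z$ be the set of zones of $F_0,\dots,F_i$. For this choice, $\gamma$ is nondecreasing before $r_{i+1}$ and nonincreasing after $r_{j-1}$. It is also monotone on each stretch and constant across rare edges. Its maximum is therefore attained at some $r_h$ with $i<h<j$. Then $h\in J$, a contradiction. ∎

### 5.5. Correctness of the synthesis

The algorithm checks I1–I4 in $\Sigma^*/{\equiv}$ and builds the controller for the applicable case below.

**Theorem 3.** *Fix a noise model as in Definition 1 and a regular task $L$. Exactly one of the following cases applies. Which one is decidable, and does not depend on $K$ or $p$.*

1. *I2 holds. Then $L$ is solvable in time $O(n)$.*
2. *I1 and I3 hold, but I2 fails. Then $L$ is solvable in time $O(n^2)$, and every reliable randomized FSC takes time $\Omega(n^2)$.*
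3. *I1 and I4 hold, but I3 fails. Then $L$ is solvable in time $2^{O(n)}$, and every reliable randomized FSC takes time $2^{\Omega(n)}$.*
4. *I1 or I4 fails. Then every randomized FSC has $\inf_w\mathbf{LGT}\le\frac12$.*

*Here "solvable" means that, for every rational $\varepsilon>0$, one can compute a deterministic FSC with the stated running time, $\mathbf{LTER}=1$ and $\mathbf{LGT}\ge1-\varepsilon$ on every corridor.*

*Proof.* The cases are exclusive and exhaustive by the implications in Section 3.

**Soundness.** In cases 1 and 2, K1 and K2 supply a length and a threshold that determine membership. They can be found by enumeration, since each candidate can be checked with finite automata. The controller makes the measurements of Lemma 6 that it needs, looks up the answer, and walks to the corresponding end.

In case 3, the controller measures the profile by Lemma 6. If $n<k$, this identifies $w$. Otherwise it measures cuts by Lemma 10. It goes to B exactly when some word of $L$ has that profile and has every reported multiset among its cuts. The words with these features form a regular language, so this finite decision table is computable. When the measurements are correct, $w$ has these features, and by Lemma 9 every word that has them is congruent to $w$. The decision is then correct.

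Each controller makes a bounded number of measurements, so their total error can be made at most $\varepsilon$. Each measurement terminates almost surely within its expected time bound, even if earlier ones were wrong.

**Completeness and optimality.** Case 4 is Theorem 1. The lower bounds on time are Theorem 2. ∎

For polynomial time, regularity need not be assumed.

**Theorem 4.** *For every noise model as in Definition 1, a task $L\subseteq\Sigma^+$ has a reliable FSC with polynomial running time if and only if it is first-order definable with successor. Quadratic time then suffices.*

*Proof.* An FSC in a noisy corridor is a two-way probabilistic automaton with rational probabilities. If it is reliable and runs in polynomial time, then $L$ is regular by K3. Theorem 3 gives I1 and I3, and K2 gives definability. The converse follows from K2 and Theorem 3. ∎

### 5.6. Controller size

Treszkai and Belle ask how higher bounds on $\mathbf{LGT}$ trade against scalability. For controller size, the answer here is logarithmic.

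**Corollary 1.** *For a fixed noise model and a fixed task in cases 1–3, $O(\log(1/\varepsilon))$ states suffice as $\varepsilon\to0$. If the task separates two words of equal length, $\Omega(\log(1/\varepsilon))$ states are necessary.*

*Proof.* Repeat a controller with error $1/3$ until one answer leads the other by $j$. This uses $O(j)$ states and $O(j)$ expected repetitions. By the gambler's ruin formula, it errs with probability at most $2^{-j}$.

For the lower bound, the task separates two words that differ in one cell. With $N$ controller states, the two induced chains differ only at $N$ nodes, by factors of at most $\lambda=\max_{o,a,b}K(o\mid a)/K(o\mid b)$. Lemma 1 gives $(1-\varepsilon)/\varepsilon\le\lambda^{2N}$. ∎

## 6. Related Work

The closest planning work is that of Treszkai and Belle [1], from which we take the likelihood specifications and the model of failing moves. Their search applies to any finite environment, but fixes the instance and the controller size, as does the approach of Junges et al. [20]. We remove both bounds for one family of environments. Some restriction is needed, since plan existence without a size bound is undecidable for general partially observable stochastic domains [21].

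Guarantees for all instance sizes were obtained for deterministic one-dimensional problems by Hu and Levesque [15] and by Hu and De Giacomo [16]. Levesque [17] raised the question of planning with noisy sensors, and Belle and Levesque [18] and Belle [19] developed correctness criteria for plans with loops under noise. To our knowledge, the tasks for which such plans exist had not been characterized.

Our proofs draw on several earlier ideas:

- Freivalds [13] used repeated competitions between unlikely events to compare exponentially small probabilities with finite memory. Our races follow this idea.
- Turakainen [12] embedded signed matrices in nearly uniform stochastic ones. Lemma 5 uses a two-way form of that device.
- Greenberg and Weiss [24] and Dwork and Stockmeyer [9] proved time lower bounds by comparing Markov chains, and Kaņeps [25] showed that bounded-error two-way probabilistic automata recognize only regular unary languages. Those automata read their input exactly, so they recognize every regular language. Our lower bounds separate regular languages from each other.
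- Lemma 2 combines Shepherdson's tables [4] with the tree theorem. The first-passage products in Lemma 3 are standard for random walks on strips [30].
- Lemma 7 adapts arguments of Thérien and Weiss [6] and Straubing [14] to the weaker identity I4. Chattopadhyay and Thérien [31] study a related restriction on rearranging paths.
- The lower bound in Corollary 1 is in the spirit of Hellman and Cover [22] and Leighton and Rivest [23].

Other models of noise lead to different questions. Rabin [26] showed that one-way automata with strictly positive matrices and an isolated cutpoint recognize only definite languages. Feige et al. [27] count noisy queries with unrestricted memory. Martinsson and Uitto [28] study unreliable motion under a fixed instruction sequence. Çapuni and Gács [29] construct a reliable Turing machine, using a writable tape and an encoded input.

## 7. Conclusions and Discussion

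For corridors with known, full-support sensor noise and failing moves, we have determined which noise-free plans can be repaired for all sizes at once, and at what cost in time. The best worst-case goal likelihood of a regular task either approaches one or is at most one half. Repair in polynomial time is possible exactly for the first-order tasks with successor. None of this depends on how noisy the sensor and the moves are.

The assumptions matter. The constructions use the exact noise probabilities, and their constants are large. The lower bounds use the full support of the sensor, so they do not cover failing moves with perfect sensing. Nonregular tasks are classified only for polynomial time.

Three questions follow: *(a)* which tasks remain solvable when the noise is known only approximately; *(b)* how the classes change when some readings exclude some labels; and *(c)* whether solvability is decidable when the corridors are promised to lie in a given regular family.
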